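# An Order Barrier for Strongly Stable Multistep Methods in Block Coordinate Descent Proximal Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which irreducible, strongly stable linear multistep methods make the block coordinate descent proximal algorithm (BCD-prox) a consistent estimator of ODE states and parameters. We assume Gaussian noise, increasingly dense samples of a fixed time interval, exactly solved subproblems, and a vector field that is affine in identifiable parameters and has bounded derivatives. The trapezoidal rule is the only such method. With any other, the filtered states of $\dot x=\theta x$ stay a fixed distance from the truth at all iterations, for every fixed noise level and proximal weight. For small noise level $\sigma$, we show that the limiting error for general vector fields is $\sigma^4b+O(\sigma^5)$, with $b$ explicit. With the trapezoidal rule, BCD-prox attains the Cramér–Rao covariance at every noise level.

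## 1. Introduction

An algorithm that fits an ordinary differential equation (ODE) to noisy data should recover the truth when samples are plentiful. For BCD-prox, introduced by Raziperchikolaei and Bhat [1] and extended in [2], this is not automatic. The algorithm starts at the observations and drives a discretized ODE residual to zero without consulting them again. Every numerical trajectory has zero residual, so accuracy depends on which trajectory the iteration selects. The theory in [1], based on [3], gives local convergence of an Euler variant to some such trajectory. The authors expect the theory to extend to multistep methods, and they use three-step Adams–Bashforth for greater accuracy.

We show how far such a theory can go. Consider dense Gaussian observations of a fixed interval and an irreducible, strongly stable multistep method, under the hypotheses of Section 2. Local convergence holds for every such method, with a radius independent of the sample size. *Convergence can be strengthened to statistical consistency if and only if the method is the trapezoidal rule.* This excludes all explicit methods in the class and all of order above two. For small noise we compute the leading bias of each method. On a two-dimensional example, no proximal weights bounded away from zero remove the parameter bias. At the default weight of [1], its leading term is more than 3.5 times larger for three-step Adams–Bashforth than for Euler.

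Several lines of work are close to ours. Gradient descent noise reduction and shadowing methods also minimize a residual starting from the data [4, 5]. Ridout and Judd [4] prove recovery of long trajectories for a class of known dynamics. In our problem the bias comes from estimating the parameters at the same time.

Regression on noisy states has a well-known errors-in-variables bias, studied recently for ODE in [6, 7]. The choice of difference formula is known to affect least squares bias [8], and the trapezoidal rule has been recommended for spline-based estimators [9]. The cancellation that favors it here is the one that separates Stratonovich sums from Itô sums. Nonlinear least squares is a known efficient alternative [10]. These results do not describe the limit of BCD-prox, whose number of iterations grows with the sample size.

Keller and Du [11] classify multistep methods for learning dynamics from exact states. There, Adams–Bashforth methods with at most six steps are convergent. Our noisy classification is closer in form to Dahlquist's second barrier [12], although its cause is different. We know of no earlier formula for the bias of BCD-prox and no such classification.

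Section 2 sets up the problem. Section 3 compares discretizations on a test equation and proves the barrier. Section 4 finds the limit of the algorithm for general vector fields, and Section 5 evaluates it in examples.

## 2. Problem and Algorithm

On $[0,1]$, consider
$$\dot x=f(x,\theta)=f_0(x)+G(x)\theta,\qquad x\in\mathbb R^d,\quad\theta\in\mathbb R^p.$$
The unknown is $\xi=(x(0),\theta)$. Its true value is $\xi_*$, with parameter $\theta_*$ and solution $x(t)$. For $\Delta=1/T$ and $t_i=i\Delta$, we observe
$$y_i=x(t_i)+\sigma z_i,\qquad i=0,\dots,T,$$
with independent $z_i\sim N(0,I_d)$. We collect these terms as $Y=\bar X+\sigma Z$. We assume throughout:

- **(A1)** $f_0$ and $G$ are smooth, and their derivatives of each positive order are bounded.
- **(A2)** $\Gamma=\int_0^1G(x(t))^\top G(x(t))\,dt$ is positive definite.

Let $W(t)=\partial_\xi x(t)$ at $\xi_*$, and let $\mathcal I=\int_0^1W^\top W\,dt$. By (A2) and the variational equation, $\mathcal I$ is positive definite. The Fisher information is asymptotic to $T\mathcal I/\sigma^2$.

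A linear $m$-step method has the form
$$\sum_{j=0}^m\alpha_jx_{i+1-j}=\Delta\sum_{j=0}^m\beta_jf(x_{i+1-j},\theta),\qquad\alpha_0=1.$$
Put $\rho(\zeta)=\sum\alpha_j\zeta^{m-j}$ and $\tau(\zeta)=\sum\beta_j\zeta^{m-j}$. We call the method *admissible* if it satisfies three standard conditions:

- It has order at least one: $\rho(1)=0$ and $\rho'(1)=\tau(1)=:\nu$.
- It is strongly stable: the roots of $\rho(\zeta)/(\zeta-1)$ lie in the open unit disk. In particular, $\nu\neq0$.
- It is irreducible: $\rho$ and $\tau$ have no common root.

The Adams methods and the zero-stable backward differentiation formulas are admissible. As in [1], the first $m-1$ steps use fixed shorter formulas, each of order at least one and with leading coefficient one.

Let $R$ and $S$ be the $T\times(T+1)$ matrices of left and right coefficients. The residual is
$$r(X,\theta)=RX-\Delta Sf(X,\theta).$$
For vector- or matrix-valued sequences, write $\langle U,V\rangle=\Delta\sum_iU_i^\top V_i$ and $\|U\|^2=\Delta\sum_i|U_i|^2$.

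> **BCD-prox** (Algorithm 1 of [1]). Set $X_0=Y$. For $n\ge1$, choose
> $$\theta_n\in\arg\min_\theta\|r(X_{n-1},\theta)\|^2,$$
> $$X_n\in\arg\min_X\ \|r(X,\theta_n)\|^2+\lambda\|X-X_{n-1}\|^2.$$

Our results hold for any measurable choice of minimizers. The state step already solves for all states jointly, so implicit methods need no additional solver.

The following numbers govern the bias. Evaluate $\rho$ and $\tau$ at $e^{\mathrm i\omega}$, and let $\operatorname{av}$ denote the average over $\omega\in[-\pi,\pi]$. Define
$$\psi=-\nu^{-1}\operatorname{Re}(\rho\bar\tau),\qquad c_n=\operatorname{av}\big(\psi\,(1+|\rho|^2/\lambda)^{-2n}\big),$$
$$\kappa_1=\frac1\lambda\sum_{n\ge0}c_nc_{n+1},\qquad\kappa_2=\frac1\lambda\sum_{n\ge0}c_n^2.$$
Fix $\lambda_0>0$. Since $|\psi|\lesssim|\omega|$ and $|\rho|^2\asymp\omega^2$, we have $|c_n|\lesssim(1+n/\lambda)^{-1}$ for $\lambda\ge\lambda_0$. Thus $\kappa_1$ and $\kappa_2$ are bounded on that range.

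**Lemma 1.** *For an admissible method and any $\lambda>0$, all $c_n$ vanish if and only if the method is the trapezoidal rule. For every other admissible method, $\inf_{\lambda\ge\lambda_0}\kappa_2>0$.*

*Proof.* Suppose all $c_n$ vanish. By Stone–Weierstrass, $\operatorname{av}(\psi\,\varphi(|\rho|^2))=0$ for every continuous $\varphi$. If the even trigonometric polynomial $\psi$ were nonzero, it would have one strict sign on a punctured neighborhood of $0$. Since $|\rho|$ vanishes only at $\omega=0$, a nonnegative bump $\varphi$ at zero would give a contradiction. Hence $\psi\equiv0$.

The rest of this step is the classical argument for symmetric methods [14, Ch. XV]. The identity $\psi\equiv0$ gives $(\rho/\tau)(\zeta)=-(\rho/\tau)(1/\zeta)$. The zeros of $\rho/\tau$ on the Riemann sphere are exactly the roots of $\rho$, and this set must be invariant under inversion. Strong stability forces $\rho=\zeta-1$. Then $\psi=(1-2\beta_0)(1-\cos\omega)$, which vanishes exactly when $\beta_0=\beta_1=1/2$. This also proves the converse.

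For any other method, $\kappa_2$ is positive and lower semicontinuous in $\lambda$. Fatou's lemma gives
$$\liminf_{\lambda\to\infty}\kappa_2\ge\int_0^\infty\big(\operatorname{av}\psi e^{-2s|\rho|^2}\big)^2ds.$$
The integral is positive by the same density argument. ∎

## 3. Conceptual Comparison of Discretizations

The first parameter step regresses $RY$ on $\Delta SG(Y)$. The noise in these two quantities is correlated, so $\theta_1$ is typically wrong by order $\sigma^2T$ when $c_0\ne0$. The early state steps therefore fit the wrong vector field. Since the proximal term refers only to the previous iterate, nothing later restores the lost signal. On the test equation we can follow this exactly.

**Theorem 1.** *Let $f(x,\theta)=\theta x$ with $d=p=1$ and $x(0)\neq0$. Fix $\sigma,\lambda>0$ and an admissible method other than the trapezoidal rule. There is $c_*>0$ such that*
$$\Pr\Big(\inf_{n\ge0}\|X_n-\bar X\|\ge c_*\Big)\to1\qquad\text{as }T\to\infty.$$

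*Proof.* Put $a_n=\Delta\theta_n$. The iteration is
$$a_{n+1}=\frac{\langle SX_n,RX_n\rangle}{\|SX_n\|^2},\qquad\big(I+\lambda^{-1}(R-a_nS)^\top(R-a_nS)\big)X_n=X_{n-1}.$$
In particular, $\|X_n\|$ is nonincreasing. Let $P=\int_0^1x(t)^2dt$. Starting from $\varphi_0=1$, define
$$\bar a_{n+1}=\frac{-\sigma^2\nu\operatorname{av}(\psi\varphi_n^2)}{\nu^2P\varphi_n(0)^2+\sigma^2\operatorname{av}(|\tau|^2\varphi_n^2)},\qquad\varphi_{n+1}=\frac{\varphi_n}{1+|\rho-\bar a_{n+1}\tau|^2/\lambda}.$$
Write $\varphi^\circ$ for the circulant matrix of size $T+1$ with symbol $\varphi$. We claim that $\|X_n-\varphi_n^\circ Y\|=o_p(1)$ for each fixed $n$.

For a smooth symbol, $\|\varphi^\circ\bar X-\varphi(0)\bar X\|\to0$, and each entry of $\varphi^\circ Y$ is $O_p(1)$. Also, $\langle Z,\varphi^\circ Z\rangle\to\operatorname{av}\varphi$ and $\langle\bar X,\varphi^\circ Z\rangle\to0$ in probability, because their variances are $O(\Delta)$. After padding with a zero row, $R$ and $S$ differ from circulants in at most $m$ rows. On $\varphi^\circ Y$, these rows contribute $o_p(1)$ in norm.

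The claim at $n$ therefore gives $a_{n+1}\to\bar a_{n+1}$ in probability. Then $\varphi_{n+1}^\circ Y$ solves the equation for $X_{n+1}$ up to $o_p(1)$. The inverse matrix has norm at most one, so the induction closes. Consequently, in probability,
$$\|X_n\|^2\to\varphi_n(0)^2P+\sigma^2\operatorname{av}\varphi_n^2,$$
$$\|X_n-\bar X\|^2\to(1-\varphi_n(0))^2P+\sigma^2\operatorname{av}\varphi_n^2>0.$$

For real $a$, we have $|\rho-a\tau||\tau|\ge|\operatorname{Im}(\rho\bar\tau)|$. The right side has finitely many zeros, since $\operatorname{Im}(\rho\bar\tau)=\nu^2\omega+O(\omega^2)$. Thus $\operatorname{av}\varphi_n^2\to0$ by dominated convergence.

If every $\bar a_n$ were zero, every $c_n$ would be zero, contrary to Lemma 1. Hence $\varphi_n(0)=\prod_{k\le n}(1+\nu^2\bar a_k^2/\lambda)^{-1}$ decreases to a limit below one. Choose $n_0$ for which the limit of $\|X_{n_0}\|^2$ is less than $P$. For all $n\ge n_0$,
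$$\|X_n-\bar X\|\ge\|\bar X\|-\|X_{n_0}\|.$$
The second limit above handles the finitely many $n<n_0$. ∎

Thus no stopping rule makes the filtered states consistent, even one that knows the true trajectory.

## 4. Convergence

We now treat general vector fields and any admissible method. Let $\lambda\ge\lambda_0$, and let $T$ be large. Constants in $\lesssim$ and $O(\cdot)$ may depend on $f$, $\xi_*$, the method and $\lambda_0$. They do not depend on $T$, $\lambda$ or $\sigma$.

### Basic estimates

Let $(De)_i=e_{i+1}-e_i$. Then $R=AD$, with $A$ banded and unit lower triangular. After the starting rows, $A$ carries the coefficients of $\rho(\zeta)/(\zeta-1)$. By strong stability, the entries of $A^{-1}$ decay geometrically away from the diagonal. In particular, $\|Re\|\asymp\|De\|$.

Let $\Phi(\xi)$ be the numerical trajectory determined by $\xi$. A zero-stable method of order at least one, with starting errors $O(\Delta)$, has global error $O(\Delta)$ on smooth problems [13, §III.4]. This applies to $\Phi(\xi)$, uniformly near $\xi_*$. It also applies to $\partial_\xi\Phi(\xi_*)$, which discretizes the variational equation and which we again denote by $W$. Set
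$$X_*=\Phi(\xi_*),\qquad G_*=SG(X_*),\qquad\Gamma_*=\langle G_*,G_*\rangle=\nu^2\Gamma+O(\Delta).$$
For $e=X-X_*$ and $\delta=\Delta(\theta-\theta_*)$, assumption (A1) gives
$$r(X,\theta)=Re-SG(X)\delta+O(\Delta\|e\|).\tag{1}$$

Summing the increments of $|e_i|^2$ gives
$$\max_i|e_i|^2\lesssim\|e\|^2+\Delta^{-1}\|e\|\|Re\|.\tag{2}$$
If a sequence $\chi$ has bounded supremum and total variation, so does $A^\top\chi$. Summation by parts and (2) then yield
$$|\langle\chi,Re\rangle|\lesssim\Delta\|e\|+(\Delta\|e\|\|Re\|)^{1/2}.\tag{3}$$

Suppose $\|e\|\le\varepsilon_1$, a small constant, and write $r=r(X,\theta)$. Pair (1) with $G_*$ and use (3) to get
$$|\delta|\lesssim\|r\|+\Delta\|e\|+(\Delta\|e\|\|Re\|)^{1/2}.$$
Equation (1) also gives $\|Re\|\lesssim\|r\|+\Delta\|e\|+|\delta|$. By Young's inequality,
$$|\delta|+\|Re\|\lesssim\|r\|+\Delta\|e\|.\tag{4}$$

Let $J$ be the block diagonal matrix $\partial_xf(X,\theta)$, and let $L=R-\Delta SJ$. If $|\theta-\theta_*|\le1$, then
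$$\|L^\top q\|\gtrsim\Delta\|q\|\qquad\text{for all }q.\tag{5}$$
Indeed, solve $Ly=q$ with $y_0=0$. Summing $Dy=A^{-1}(q+\Delta SJy)$ gives $|y_i|\lesssim\sum_k|q_k|+\Delta\sum_{k\le i}|y_k|$. Gronwall's inequality gives $\|y\|\lesssim\|q\|/\Delta$, and (5) follows from $\|q\|^2=\langle L^\top q,y\rangle$.

### Local convergence

Write $e_n,\delta_n,r_n,J_n,L_n$ for these quantities at $(X_n,\theta_n)$, with the convention $\theta_0=\theta_*$. Put $G_n=SG(X_n)$ and $\Gamma_n=\langle G_n,G_n\rangle$. The two minimizations give
$$\lambda(e_n-e_{n-1})=-L_n^\top r_n,\qquad\|r_n\|^2+\lambda\|e_n-e_{n-1}\|^2\le\|r_{n-1}\|^2,\tag{6}$$
$$\Gamma_n\delta_{n+1}=\langle G_n,r(X_n,\theta_*)\rangle.\tag{7}$$
By (7), $G_n(\delta_{n+1}-\delta_n)$ is an orthogonal projection of $r_n$. Write $|\delta|_*^2=\delta^\top\Gamma_*\delta$. When $\|e_n\|\le\varepsilon_1$, it follows that
$$\begin{aligned}|\delta_{n+1}-\delta_n|_*^2&\le(1+C\varepsilon_1)\|r_n\|^2,\\ \langle G_*,r_n\rangle&=\Gamma_*(\delta_{n+1}-\delta_n)+O(\|e_n\|\|r_n\|).\end{aligned}\tag{8}$$
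Without any smallness assumption,
$$Re_n-r_n=G_*\delta_n+O\big((\Delta+|\delta_n|)\|e_n\|\big),\qquad\|\Delta J_n\|_{\rm op}\lesssim\Delta+|\delta_n|.\tag{9}$$

A column $w$ of $W$ satisfies $Rw=\Delta S\,\partial_xf(X_*,\theta_*)w+\Delta G_*\eta$, where $\eta\in\mathbb R^p$ is zero or a coordinate vector. Let $F_w(X)_i$ be the derivative of $G$ at $x_i$ in the direction $w_i$. Pairing the first identity in (6) with $w$ gives
$$\lambda\langle w,e_n-e_{n-1}\rangle=\delta_n^\top\langle SF_w(X_n),r_n\rangle-\Delta\eta^\top\langle G_*,r_n\rangle+O(\Delta\|e_n\|\|r_n\|).\tag{10}$$

**Lemma 2.** *There is $\varepsilon_0>0$ with the following property. Start BCD-prox at any $X_0$ with $\varepsilon=\|e_0\|\le\varepsilon_0$. Then $\sup_n\|e_n\|\lesssim\varepsilon$ and $\lambda^{-1}\sum_n\|r_n\|^2\lesssim\varepsilon^2$. The iterates converge to $(\Phi(\hat\xi),\hat\theta)$, where $\hat\theta$ is the parameter part of $\hat\xi$, and*
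$$\hat\xi-\xi_*=\mathcal I^{-1}\langle W,e_0\rangle+O(\varepsilon^2+\Delta).\tag{11}$$
*Moreover, for every $N$,*
$$\langle w,e_N-e_0\rangle=\frac1\lambda\sum_{n=1}^N\delta_n^\top\langle SF_w(X_n),r_n\rangle+O\Big(\Delta+\frac\Delta\lambda\sum_{n=1}^N\|e_n\|\|r_n\|\Big).\tag{12}$$

*Proof.* We first work on an initial range of indices where $\|e_n\|\le\varepsilon_1$. By (6) and (9),
$$\lambda(\|e_n\|^2-\|e_{n-1}\|^2)\le-2\|r_n\|^2-2\delta_n^\top\langle G_*,r_n\rangle+C(\Delta+|\delta_n|)\|e_n\|\|r_n\|.$$
Put $V_n=\|e_n\|^2+|\delta_{n+1}|_*^2/\lambda$. Use (4), (8) and the identity
$$-2\delta_n^\top\Gamma_*(\delta_{n+1}-\delta_n)=|\delta_n|_*^2-|\delta_{n+1}|_*^2+|\delta_{n+1}-\delta_n|_*^2.$$
For small $\varepsilon_1$, they give
$$\lambda(V_n-V_{n-1})\le-\tfrac12\|r_n\|^2+C\Delta\|e_n\|\|r_n\|.\tag{13}$$
Also, $\|r_0\|\lesssim\varepsilon$ and $V_0\lesssim\varepsilon^2$.

Let $n_1=\lceil\lambda T^2\rceil$. The right side of (13) is at most $-\frac14\|r_n\|^2+C\Delta^2V_n$. Up to $n_1$, Gronwall's inequality therefore gives $V_n\lesssim\varepsilon^2$ and $\lambda^{-1}\sum\|r_n\|^2\lesssim\varepsilon^2$. Since $\|r_n\|$ is nonincreasing, $\|r_{n_1}\|\lesssim\varepsilon\Delta$.

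For $n\ge n_1$, (4) now gives $|\theta_n-\theta_*|\le1$, provided $\varepsilon_0$ and $\varepsilon_1$ are small. Then (5) and (6) give
$$\big(1+\Delta^2/(C\lambda)\big)\|r_n\|^2\le\|r_{n-1}\|^2.$$
Use Cauchy–Schwarz before $n_1$ and this geometric decay afterwards to obtain
$$\frac\Delta\lambda\sum_n\|r_n\|\lesssim\varepsilon.\tag{14}$$
Summing (13) gives $\max\|e_n\|^2\lesssim\varepsilon^2+\varepsilon\max\|e_n\|$. Both asserted bounds follow on our range of indices. Each step has length at most $\|r_0\|/\sqrt\lambda\lesssim\varepsilon$. For small $\varepsilon_0$, the range therefore extends by induction to all $n$.

By (6), (8) and (14), the increments of $X_n$ and $\theta_n$ are summable. The limit has zero residual, so it is a numerical trajectory. By (2) and (4), $|\hat\xi-\xi_*|\lesssim\varepsilon$.

To obtain (12), sum (10). Its middle term telescopes by (8), and $|\delta_n|\lesssim\varepsilon$. For $N=\infty$, (4) and (14) bound the right side of (12) by $O(\varepsilon^2+\Delta)$. Finally,
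$$\langle W,\Phi(\hat\xi)-X_*\rangle=\mathcal I(\hat\xi-\xi_*)+O(\varepsilon^2+\Delta),$$
which proves (11). ∎

### Comparison with a linear smoother

On raw data $\varepsilon$ has order $\sigma$, so the remainder in (11) hides the bias. We therefore follow the first
$$N=\lceil\lambda T^{5/4}\rceil$$
iterations more closely and apply (11) afterwards. For any sequence indexed by iterations, put
$$[a_n]=\Big(\lambda^{-1}\sum_{n=0}^N|a_n|^2\Big)^{1/2},$$
using $\|\cdot\|$ when the terms are trajectories. The constant sequence $\Delta$ has $[\Delta]\lesssim T^{-3/8}$.

Let $H=(I+R^\top R/\lambda)^{-1}$. Given a splitting $e_0=u_0+v_0$, define
$$u_n=H^nu_0,\qquad v_n=e_n-u_n,\qquad M=\max_{n\le N}\|v_n\|+[Rv_n].$$
For $F=G$ or $F=F_w$, define
$$P_F(n)=\langle SF(X_n),r(X_n,\theta_*)\rangle,\qquad Q_F(n)=\langle SF(X_*+u_n),Ru_n\rangle.$$

**Lemma 3.** *There is $\varepsilon_2>0$ with the following property. If $\max(\|u_0\|,\|v_0\|,T^{-3/16})\le\varepsilon\le\varepsilon_2$, then $[\delta_n]\lesssim[P_G]$ and*
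$$M\lesssim\|v_0\|+\varepsilon[Q_G]+T^{-3/8},\qquad[P_F-Q_F]\lesssim\varepsilon M+T^{-3/8}.\tag{15}$$
*The limit satisfies*
$$\hat\xi-\xi_*=\mathcal I^{-1}\big(\langle W,e_0\rangle+\mathcal D\big)+O\big(\|u_N\|^2+\Delta[u_n]+M^2+T^{-3/4}\big),\tag{16}$$
*where the entry of $\mathcal D$ for the column $w$ is*
$$\mathcal D_w=\frac1\lambda\sum_{n=1}^N\delta_n^\top\Big(P_{F_w}(n)-\langle SF_w(X_n),G_n\rangle\delta_n\Big).$$

*Proof.* Lemma 2 gives $\|e_n\|\lesssim\varepsilon$ and $[r_n]\lesssim\varepsilon$, and then (7) gives $[\delta_n]\lesssim[P_G]$. Pairing $\lambda(u_n-u_{n-1})+R^\top Ru_n=0$ with $u_n$ gives $[Ru_n]\lesssim\varepsilon$.

By (1),
$$\begin{aligned}P_F-Q_F={}&\langle S(F(X_n)-F(X_*+u_n)),Ru_n\rangle+\langle S(F(X_n)-F(X_*)),Rv_n\rangle\\&+\langle SF(X_*),Rv_n\rangle+O\big(\Delta\|e_n\|(1+\|e_n\|)\big).\end{aligned}\tag{17}$$
The first two terms have bracket norm $O(\varepsilon M)$. For the third, (3) and Cauchy–Schwarz give
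$$[\langle SF(X_*),Rv_n\rangle]\lesssim T^{-3/16}M\le\varepsilon M.\tag{18}$$
This proves the second bound in (15).

Next, (6) gives
$$\lambda(v_n-v_{n-1})+R^\top Rv_n=R^\top(Re_n-r_n)+\Delta J_n^\top S^\top r_n.\tag{19}$$
By (9), the pairing of the right side with $v_n$ is at most
$$|\delta_n||\langle G_*,Rv_n\rangle|+C(\Delta+|\delta_n|)\big(\varepsilon\|Rv_n\|+\|r_n\|\|v_n\|\big).$$
Summing and using (18), we find
$$M^2\lesssim\|v_0\|^2+\varepsilon M\big([\delta_n]+T^{-3/8}\big).$$
Substitute $[\delta_n]\lesssim[Q_G]+\varepsilon M+T^{-3/8}$ and absorb the term $\varepsilon^2M^2$. This proves the first bound in (15).

For small $\varepsilon_2$, we may apply (11) to the iteration restarted at $X_N$. Its remainder is $O(\|u_N\|^2+M^2+\Delta)$. Now use (12). Its sum is $\mathcal D_w$, and its remainder is
$$O(\Delta+\Delta[e_n])=O(\Delta+\Delta[u_n]+T^{-3/8}M).$$
This proves (16). ∎

### The effect of the noise

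Take $u_n=\sigma H^nZ$ and write $s=n/\lambda$. Let
$$\mu_F=\int_0^1\operatorname{div}F(t,x(t))\,dt\in\mathbb R^p,$$
where the divergence in $x$ acts on each column. In such integrals, $w$ is the corresponding column of $W(t)$.

We use two standard facts for smooth $U$ of polynomial growth. The Gaussian Poincaré inequality is $\operatorname{Var}U(Z)\le\mathbb E|\nabla U(Z)|^2$ [15, Thm. 3.20]. Gaussian integration by parts is $\mathbb E\,Z_jU(Z)=\mathbb E\,\partial_jU(Z)$.

**Lemma 4.** *For every admissible method,*
$$\mathbb E\|u_n\|^2\lesssim\sigma^2\big(\Delta+(1+s)^{-1/2}\big),\qquad\mathbb E|Q_F(n)-\mathbb EQ_F(n)|^2\lesssim\frac{(\sigma^2+\sigma^4)\Delta}{1+s},\tag{20}$$
$$[\mathbb EQ_F(n)+\sigma^2\nu c_n\mu_F]\lesssim\sigma^4+\sigma^2T^{-1/4}.\tag{21}$$
*For the trapezoidal rule, $|\mathbb EQ_F(n)|\lesssim\sigma^2\Delta$ for all $n$.*

*Proof.* The eigenvalues of $D^\top D$ are $4\sin^2(\pi k/(2T+2))$ for $0\le k\le T$. By the min–max principle, those of $R^\top R$ are comparable to $(k\Delta)^2$. Summing or maximizing over them gives the first bound in (20), together with
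$$\|RH^n\|_{\rm op}^2\lesssim(1+s)^{-1},\qquad\Delta\|RH^{2n}\|_{\rm tr}\lesssim(1+s)^{-1},\tag{22}$$
where $\|\cdot\|_{\rm tr}$ is the trace norm.

The squared Euclidean norm of the gradient of $Q_F(n)$ in $Z$ is at most
$$C\sigma^2\Delta\big(\|Ru_n\|^2+\|RH^n\|_{\rm op}^2\|F(X_*+u_n)\|^2\big).$$
The Poincaré inequality and (22) give the second bound in (20).

Put $h_{n,j}=(S^\top RH^{2n})_{jj}$. Integration by parts gives
$$\mathbb EQ_F(n)=\sigma^2\Delta\sum_jh_{n,j}\,\mathbb E\operatorname{div}F\big(t_j,(X_*+u_n)_j\big).\tag{23}$$
By Taylor's theorem, the last expectation equals $\operatorname{div}F(t_j,x(t_j))+O(\sigma^2+\Delta)$. By (22), $\Delta\sum_j|h_{n,j}|\lesssim(1+s)^{-1}$.

Now replace $R$ and $S$ by circulants, as in Theorem 1. This changes $H$ by $O(1/\lambda)$ in trace norm. By telescoping the powers, it changes $S^\top RH^{2n}$ by $O(1+s)$ in trace norm. The diagonal of the circulant product is a Riemann sum for $-\nu c_n$, with error $O(\Delta(1+s))$. Hence
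$$\Delta\sum_j|h_{n,j}+\nu c_n|\lesssim\min\{\Delta(1+s),(1+s)^{-1}\}.$$
Splitting at $s=\sqrt T$ shows that the right side has bracket norm $O(T^{-1/4})$. Since $[(1+s)^{-1}]\lesssim1$, this proves (21).

For the trapezoidal rule, $R=D$. Extend sequences by $u_{-1-j}=u_j$, with period $2T+2$. Then $D^\top D$ becomes the periodic Laplacian, whose resolvent $H$ is stochastic. Thus
$$(H^{2n})_{ij}=k(i-j)+k(i+j+1)$$
for an even probability vector $k$ on $\mathbb Z/(2T+2)$. Since $(S^\top Du)_j=(u_{j+1}-u_{j-1})/2$, we get
$$h_{n,j}=\tfrac12\big(k(2j+2)-k(2j)\big).$$
Therefore $\sum_j|h_{n,j}|\le1$, and (23) gives the last assertion. ∎

For fixed $\sigma$, summing (20) gives
$$\|u_N\|^2=O_p(T^{-5/8}),\qquad\Delta[u_n]=O_p(T^{-11/16}),\qquad[Q_F-\mathbb EQ_F]=O_p\big(\sqrt{\log T/T}\big).\tag{24}$$
These bounds also hold after a fixed shift of the iteration index.

### The limit of the algorithm

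We can now prove the converse to Theorem 1.

**Theorem 2.** *Assume (A1) and (A2), use the trapezoidal rule, and fix any $\sigma,\lambda>0$. With probability tending to one as $T\to\infty$, BCD-prox converges to $(\Phi(\hat\xi),\hat\theta)$. Moreover,*
$$\hat\xi-\xi_*=\sigma\mathcal I^{-1}\langle W,Z\rangle+O_p(T^{-5/8}).$$
*In particular, $\sqrt T(\hat\xi-\xi_*)\Rightarrow N(0,\sigma^2\mathcal I^{-1})$ and $\|\Phi(\hat\xi)-\bar X\|=O_p(T^{-1/2})$.*

*Proof.* The noise need not be small, so we first treat finitely many iterations directly. Take $u_0=\sigma Z$, so that $\|v_0\|=O(\Delta)$. By (6), $\|e_n\|$ and $\|r_n\|$ are $O_p(1)$ for fixed $n$. We show by induction that $\|v_n\|$ and $|\delta_n|$ are $O_p(T^{-1/2})$.

Assume this at $n$. Lemma 4 and (17) give $P_F(n)=O_p(T^{-1/2})$. To use (7), we need $\Gamma_n^{-1}=O_p(1)$.

Up to $o_p(1)$, $\Gamma_n$ is the Gram matrix of $SG(X_*+u_n)$. The entries of this matrix have variance $O(\Delta)$ for fixed $\sigma$, by the Poincaré inequality. Each pair $(u_{n,i},u_{n,i+1})$ is centered Gaussian, with covariance between $\sigma^2(1+4/\lambda)^{-2n}I$ and $\sigma^2I$. Thus, for any $\vartheta>0$, both entries have norm at most $\vartheta$ with probability at least some $\pi_\vartheta>0$, independent of $i$ and $T$. For unit $\eta$, it follows that
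$$\mathbb E\|SG(X_*+u_n)\eta\|^2\ge\pi_\vartheta\big(\tfrac12\eta^\top\Gamma\eta-C\vartheta^2-o(1)\big).$$
A small $\vartheta$ gives the required bound on $\Gamma_n^{-1}$.

Hence $\delta_{n+1}=O_p(T^{-1/2})$. Equations (9) and (19) then give $\|v_{n+1}\|=O_p(T^{-1/2})$, completing the induction. By (10), we also have $\langle W,e_n-e_0\rangle=O_p(\Delta)$ for fixed $n$.

By (20), choose a fixed $K$ with $\mathbb E\|u_K\|^2\le\varepsilon_2^2/4$ for large $T$. The Poincaré inequality bounds the variance of $\|u_K\|$ by $\sigma^2\Delta$. Thus, with probability tending to one, Lemma 3 applies with $\varepsilon=\varepsilon_2$ to the iteration restarted at $K$.

Lemma 4 and (24) give $[Q_F]=O_p(T^{-3/8})$. By Lemma 3, the same bound holds for $M$, $[P_F]$ and $[\delta_n]$. Therefore $\mathcal D=O_p(T^{-3/4})$. Equations (16) and (24) give the expansion. Its leading term is Gaussian, with covariance $\sigma^2\mathcal I^{-1}/T+O(T^{-2})$. ∎

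Theorems 1 and 2 establish the barrier. *For any fixed $\sigma,\lambda>0$, an admissible method makes BCD-prox consistent on all models satisfying (A1) and (A2) if and only if it is the trapezoidal rule.*

It remains to find the size of the error for the other methods. Define
$$\gamma=\Gamma^{-1}\mu_G,\qquad g(x)=G(x)\gamma,$$
$$b=\mathcal I^{-1}\int_0^1W(t)^\top\,\nabla\Big(\kappa_1\operatorname{div}g-\frac{\kappa_2}{2}|g|^2\Big)(x(t))\,dt.\tag{25}$$
The method and the proximal weight enter $b$ only through $\kappa_1$ and $\kappa_2$.

**Theorem 3.** *Assume (A1) and (A2), and fix an admissible method and $\lambda_0>0$. There are $\sigma_0,C>0$ with the following property. Fix $0<\sigma\le\sigma_0$, and let $\lambda=\lambda(T)\ge\lambda_0$ be any deterministic sequence. With probability tending to one as $T\to\infty$, BCD-prox converges to $(\Phi(\hat\xi),\hat\theta)$ and*
$$|\hat\xi-\xi_*-\sigma^4b|\le C\sigma^5.$$

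*Proof.* Apply Lemma 3 with $u_0=\sigma Z$, $\|v_0\|=O(\Delta)$ and $\varepsilon=2\sqrt d\,\sigma$. All bounds below hold with probability tending to one. Since $\sigma$ is fixed, they absorb terms that are $o_p(1)$.

Equations (21) and (24) give $[Q_G]\lesssim\sigma^2$. Then (15) and (21) give
$$M\lesssim\sigma^3,\qquad[P_F(n)+\sigma^2\nu c_n\mu_F]\lesssim\sigma^4.$$
Put $\Lambda_w=\int_0^1F_w^\top G\,dt$, evaluated along the true trajectory. Uniformly in $n$,
$$\Gamma_n=\nu^2\Gamma+O(\sigma),\qquad\langle SF_w(X_n),G_n\rangle=\nu^2\Lambda_w+O(\sigma).$$
By (7), with $c_{-1}=0$,
$$[\delta_n+\sigma^2\nu^{-1}c_{n-1}\gamma]\lesssim\sigma^3.$$
Substitute these estimates in $\mathcal D_w$ and use Cauchy–Schwarz. The tails of $\kappa_1$ and $\kappa_2$ beyond $N$ are $O(T^{-5/4})$, so
$$\mathcal D_w=\sigma^4\big(\kappa_1\gamma^\top\mu_{F_w}-\kappa_2\gamma^\top\Lambda_w\gamma\big)+O(\sigma^5).$$
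By the definition of $F_w$,
$$\gamma^\top\mu_{F_w}=\int_0^1w\cdot\nabla\operatorname{div}g\,dt,\qquad\gamma^\top\Lambda_w\gamma=\frac12\int_0^1w\cdot\nabla|g|^2\,dt.$$
Thus $\mathcal I^{-1}\mathcal D=\sigma^4b+O(\sigma^5)$. In (16), $M^2\lesssim\sigma^6$, and all other terms, including $\langle W,e_0\rangle$, are $o_p(1)$. ∎

## 5. Examples

All constants in this section are derived analytically.

**A lower bound for the parameter.** Consider
$$\dot x_1=1+\theta x_1,\qquad\dot x_2=\theta,\qquad x(0)=(0,0),\qquad\theta_*=0.$$
This system meets the analyticity and pointwise full-rank hypotheses of [1], and both subproblems are strictly convex quadratics. Every admissible method integrates the true trajectory $(t,0)$ exactly.

Here $\Gamma=4/3$, $\mu_G=1$ and $g=\frac34(x_1,1)$. The columns of $W$ are $(1,0)$, $(0,1)$ and $(t^2/2,t)$. By (25), $b$ is the vector of least squares coefficients of $-\frac9{16}\kappa_2(t,0)$ on these columns. For $t$ uniform on $[0,1]$, its last entry is
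$$b_\theta=-\frac{9\kappa_2}{16}\cdot\frac{\operatorname{Cov}(t,t^2/2)}{\operatorname{Var}(t^2/2)+\operatorname{Var}(t)}=-\frac{9\kappa_2}{16}\cdot\frac{1/24}{1/45+1/12}=-\frac{135}{608}\,\kappa_2.$$
Take any admissible method other than the trapezoidal rule. Lemma 1 and Theorem 3 give $c_*>0$ such that, for each sufficiently small $\sigma$ and every sequence $\lambda(T)\ge\lambda_0$,
$$\Pr\big(\hat\theta-\theta_*\le-c_*\sigma^4\big)\to1.$$
The exponent four in Theorem 3 is therefore sharp for each of these methods.

**Linear systems.** Let $f=(B_0+\sum_k\theta_kB_k)x$ satisfy (A2), and suppose $\operatorname{tr}B_k\neq0$ for some $k\ge1$. Then $\gamma\ne0$ and $g$ is linear. The direction $\zeta=(x(0),0)$ has $W(t)\zeta=x(t)$, so
$$\zeta^\top\mathcal Ib=-\kappa_2\,\gamma^\top\Gamma\gamma.$$
Hence $b\ne0$ for every such system and every admissible method other than the trapezoidal rule.

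**Higher order can increase the bias.** If $G$ is affine, then $b$ is $\kappa_2$ times a vector that does not depend on the method. For Adams–Bashforth methods, $c_0=\beta_1$, so $\kappa_2\ge\beta_1^2/\lambda$.

Take $\lambda=1$, the default in [1]. Three-step Adams–Bashforth has $\beta_1=23/12$, so $\kappa_2\ge529/144$. For Euler, $c_n=\operatorname{av}\big(a(1+2a)^{-2n}\big)$ with $a=1-\cos\omega$. Thus $c_0=1$, $0\le c_n\le1/8$ for $n\ge1$, and $\sum_{n\ge1}c_n\le1/4$. This gives $\kappa_2\le33/32$. Whenever the leading bias is nonzero, it is therefore more than 3.5 times larger for the three-step method.

For $m$-step Adams–Bashforth,
$$\beta_1=1+\sum_{j=1}^{m-1}\int_0^1\frac{s(s+1)\cdots(s+j-1)}{j!}\,ds\ge1+\sum_{j=1}^{m-1}\frac1{2j}.$$
At fixed $\lambda$, the bias constant $\kappa_2$ thus diverges with the order. This does not contradict the experiments in [1], where the step is fixed and truncation error also matters.

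**Polynomial benchmarks.** The nonlinear polynomial systems used in [1] do not satisfy (A1). If they are affine in their parameters and satisfy (A2), our theorems apply after a smooth cutoff outside a ball containing the trajectory. The vector $b$ does not depend on the cutoff. It vanishes when $\mu_G=0$, as happens for the constant forcing parameter of Lorenz-96.

**Conclusion.** Under (A1), (A2) and dense Gaussian sampling, the discretization decides whether BCD-prox is consistent. Among admissible methods, the trapezoidal rule attains the Cramér–Rao covariance, and every other method can leave an error that more samples do not reduce. We have not treated growing time horizons, inexact subproblems, or the variant in [1] that updates the states in two halves. Weakly stable symmetric methods, such as leapfrog, have $\psi\equiv0$ and remain a possible way around the barrier.
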